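# An Almost-Linear Decremental Algorithm for Checking Vulnerability to Braess Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed net with one source and one target is *vulnerable* if some choice of latencies and demand makes it exhibit Braess paradox. Fiorenza, Gorla and Salvo showed how to keep track of vulnerability under edge removals in total time $O(m^2)$, where $m$ is the initial number of edges. We give a deterministic online algorithm whose total time, preprocessing included, is $m^{1+o(1)}$. Over $\Theta(m)$ removals, the amortized cost thus falls from $O(m)$ to $m^{o(1)}$. The algorithm maintains a series-parallel decomposition of the net. Each piece is watched through a convex potential, which is driven down by the min-ratio cut structure of van den Brand et al. The potential does not grow when the terminals of a piece move inwards, so a piece that splits need not be analyzed from scratch.

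## 1 Introduction

In a traffic network, the delay on each edge depends on its load, and every user takes a fastest route from a source $s$ to a target $t$. The resulting state is a Wardrop equilibrium [18]. Braess [2] observed that closing an edge can make this equilibrium better for everybody.

The standard example is the Wheatstone net $\mathcal W$, with edges $su, sv, uv, ut, vt$. Let the delay on $su$ and $vt$ equal the load, let it be $1$ on $sv$ and $ut$, and let it be $0$ on $uv$. One unit of traffic settles on the route $s,u,v,t$ and takes time $2$. If $uv$ is closed, the traffic divides evenly between the other two routes and takes time $3/2$.

Roughgarden [17] proved that detecting the paradox for given latencies is NP-hard. He asked which nets are *vulnerable*, that is, exhibit the paradox for some latencies and demand. Milchtaich [16] answered for undirected nets. Directed nets were characterized by Chen, Diao and Hu [6] and by Cenciarelli, Gorla and Salvo [4]. Recognition is delicate, because it is NP-hard to decide whether an edge lies on a simple $st$-path. For $n$ nodes and $m$ edges, an $O(nm^2)$ algorithm appears in [5]. Matsubayashi and Saito [15] and Abe and Yamada [1] obtained $O(m^2)$.

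Fiorenza, Gorla and Salvo considered nets that change over time, by edge insertions [10] or by edge removals [9]. Their decremental algorithm takes $O(m^2)$ total time, hence $O(m)$ amortized time over $\Theta(m)$ removals. We know of no better published bound. A faster static test would not by itself help: even a linear-time test, repeated after every removal, takes quadratic time. We prove the following.

**Theorem 1.** *Let $G$ be a directed net with one source, one target and $m$ edges; cycles and parallel edges are allowed. A deterministic algorithm processes any online sequence of edge removals and reports, initially and after each removal, whether the net is vulnerable. Its total time, preprocessing included, is $m^{1+o(1)}$.*

*The algorithm also marks edges. A marked edge lies on no simple $st$-path, and whenever the net is not vulnerable all such edges are marked.*

The bound is optimal up to the factor $m^{o(1)}$. Moreover, the problem contains decremental $st$-reachability (Proposition 14). For that problem on general digraphs, the best deterministic bound we know of is also $m^{1+o(1)}$ [3].

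In place of the cycle analysis of [5, 9], we decompose the net top-down into series and parallel parts. For static nets this approach is due to Matsubayashi and Saito [15], and we claim no novelty for it. Under removals there are two difficulties. One must notice when a piece acquires an edge common to all its $st$-paths; the decremental dominator structure of [11] can detect this, but takes $O(mn\log n)$ total time. One must then continue in a subnet with *different terminals*, and this may happen $\Omega(m)$ times.

We handle both with node potentials and the min-ratio cut structure of van den Brand et al. [3], who used it to maintain strongly connected components. Our weights, logarithmic energy and stopping budget are modeled on the balancing technique of Li [13]; see also [14, 7]. What we add is a two-sided potential that identifies unavoidable edges as well as useless ones, and that is monotone when the terminals move. The larger part of a split can therefore inherit the old data structures. The smaller part is found by two interleaved visits, as in Even and Shiloach [8].

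Section 2 collects the background, and Section 3 describes the algorithm in terms of an abstract test. Section 4 gives sufficient conditions for vulnerability, and Section 5 shows how to check them dynamically. Section 6 proves Theorem 1, and Section 7 lists open problems. The traffic model and one routine proof are in the appendices.

## 2 Preliminaries

A *net* is a directed multigraph with two distinct *terminals*, a source $s$ and a target $t$. The other nodes are *internal*, and internal nodes without edges are ignored. *Paths* are simple, whereas *walks* may repeat nodes and edges. For a set $C$ of nodes, $\delta^-(C)$ and $\delta^+(C)$ are the sets of edges entering and leaving $C$, and $\partial C$ is their union.

An edge is *redundant* if no $st$-path contains it. The other edges of a net $N$ form the subnet $\mathrm{Irr}(N)$. An edge is a *bridge* if no $st$-path avoids it. Two edges are *linked* if they share an internal node. The classes of the equivalence relation generated by linking are the *branches* of the net.

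Let $N_1$ and $N_2$ be disjoint nets. The *series composition* $N_1\cdot N_2$ identifies the target of $N_1$ with the source of $N_2$. The *parallel composition* $N_1\parallel N_2$ identifies the two sources and the two targets. A net is *series-parallel* if these operations build it from single source-to-target edges.

An *embedding of $\mathcal W$* in $N$ consists of a subdivision of $\mathcal W$, a path from $s$ to its source, and a path from its target to $t$. These two paths may be trivial. They are disjoint from each other and meet the subdivision only in those two nodes.

Vulnerability is defined in Appendix A. We use it only through the following result.

**Theorem 2** ([6, 4]). *For a net $N$, the following are equivalent:*

- *(a) $N$ is vulnerable;*
- *(b) $\mathrm{Irr}(N)$ has an edge and is not series-parallel;*
- *(c) $N$ contains an embedding of $\mathcal W$.*

**Proposition 3.** *Let $N$ be built by series and parallel compositions from nets $N_1,\dots,N_k$, each of which has a source-to-target path. Then $N$ is vulnerable if and only if some $N_i$ is.*

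*Proof.* By induction, assume $k=2$. The $st$-paths of $N_1\cdot N_2$ are the concatenations of those of $N_1$ with those of $N_2$. The $st$-paths of $N_1\parallel N_2$ are those of $N_1$ together with those of $N_2$. So $\mathrm{Irr}(N)$ is the corresponding composition of $\mathrm{Irr}(N_1)$ and $\mathrm{Irr}(N_2)$, and it is series-parallel if both are.

Conversely, an embedding of $\mathcal W$ in one operand is an embedding in the parallel composition. It extends to the series composition by adding a path through the other operand. ∎

A net is *thin* if:

- no edge enters $s$ or leaves $t$;
- its underlying undirected graph has no loops or parallel edges;
- every internal node has in-degree at most one or out-degree at most one.

Any net $G$ can be made thin. First drop the loops, the edges entering $s$ and the edges leaving $t$, all of which are redundant. Next replace each internal node $v$ by an edge $(v^-,v^+)$, where $v^-$ receives the incoming edges of $v$ and $v^+$ the outgoing ones. Finally subdivide every original edge once. Call the result $G'$.

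**Proposition 4.** *$G'$ is thin and has at most $4m$ edges. It is vulnerable if and only if $G$ is. An edge of $G$ that was not dropped is redundant if and only if its halves are redundant in $G'$.*

The proof is in Appendix B. Removing an edge of $G$ amounts to removing its two halves from $G'$. From now on we therefore assume that the input is thin.

## 3 The Decremental Algorithm at a High Level

A *decomposition* of the current net $G$ is a binary tree whose inner nodes are labeled series or parallel and whose leaves are thin nets, called *pieces*. Composing the pieces as the tree prescribes must give a subnet of $G$ with the same $st$-paths as $G$. The tree may be empty if $G$ has no $st$-path.

Edges of $G$ that belong to no piece are *discarded*. They are redundant, and they are the marked edges of Theorem 1. When we discuss a single piece, $s$ and $t$ denote its own terminals.

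As in the proof of Proposition 3, the $st$-paths of a composition are determined by those of its operands. We may therefore replace a piece by any subnet with the same $st$-paths. In particular, we may discard an edge that is redundant in its piece. We use three further operations.

**Kill$(N)$** applies to a piece with no $st$-path. Climb from $N$ as long as the parent is a series node. The net represented by the tree node reached has no source-to-target path, so discard its whole subtree. If that tree node has a parent, the parent is a parallel node; replace it by its other child.

**SplitParallel$(N)$** applies to a piece with at least two branches. Take any two, and let $B$ be the one with fewer edges. Replace $N$ by $(N-B)\parallel B$.

**SplitSeries$(N,e)$** applies to a bridge $e=(a,b)$ of $N$. Since $N-e$ has no $st$-path, there is a set $S$ with
$$s\in S,\qquad t\notin S,\qquad \delta^+(S)\subseteq\{e\}.$$
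Section 6 specifies which one we take. If $\delta^+(S)=\varnothing$, call Kill$(N)$. Otherwise define two nets:

- $N_1$ has terminals $s,a$ and the edges with both ends in $S$, except those leaving $a$;
- $N_2$ has terminals $b,t$ and the edges with both ends outside $S$, except those entering $b$.

Replace $N$ by $N_1\cdot e\cdot N_2$, omitting $N_1$ if $a=s$ and omitting $N_2$ if $b=t$. Discard the other edges of $N$.

This replacement loses no $st$-path. Such a path leaves $S$ through $e$ and cannot return, since it would need $e$ again. Being simple, it uses no other edge out of $a$ or into $b$. It starts with $e$ if $a=s$, and it ends with $e$ if $b=t$. Both kinds of split produce thin pieces.

The choice of operation is made by a procedure **Test**. On a piece with exactly one branch, it must give one of the following answers, with the stated guarantee.

| Answer | Guarantee |
|---|---|
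| Dead | the piece has no $st$-path |
| Redundant$(e)$ | $e$ is redundant in the piece |
| Bridge$(e)$ | $e$ is a bridge of the piece |
| Pass | the piece is vulnerable |

Each piece is *open* or *closed*, and the pieces produced by a split are open.

```
Algorithm 1: Settle
while some piece N is open:
    if N is a single edge from its source to its target: close N
    else if N has no edges: Kill(N)
    else if N has at least two branches: SplitParallel(N)
    else, according to Test(N):
        Dead:          Kill(N)
        Redundant(e):  discard e
        Bridge(e):     SplitSeries(N, e)
        Pass:          close N
if some current piece was closed by Pass: return Vuln
else: return NotVuln
```

Initially $G$ is the only piece, it is open, and we call Settle. When an edge is removed from $G$ and belongs to a piece, we remove it from that piece, reopen the piece and call Settle. Removing a discarded edge leaves the answer unchanged.

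**Proposition 5.** *If Test meets its guarantees, Settle returns Vuln exactly when $G$ is vulnerable. When it returns NotVuln, the discarded edges of $G$ are exactly its redundant edges.*

*Proof.* The operations above preserve the decomposition. So does a removal, since it destroys the same $st$-paths in $G$ and in the composed net.

If Settle ends with an empty tree, both claims are immediate. Otherwise every piece is a single source-to-target edge or is vulnerable, so every piece has an $st$-path. Proposition 3 and Theorem 2(b) give the first claim. If all pieces are single edges, the composed net is series-parallel, and each of its edges lies on an $st$-path. ∎

Termination is proved together with the time bound in Section 6.

## 4 Graph-Theoretic Conditions for Vulnerability

We now identify a situation in which Test may answer Pass. Apart from counting branches, it involves only cuts.

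### 4.1 Three Conditions

**Definition 6.** For a net $N$, let:

- $B_1(N)\triangleq$ $N$ has exactly one branch;
- $B_2(N)\triangleq$ $N$ has an $st$-path and no bridge;
- $B_3(N)\triangleq$ every edge of $N$ lies on a walk from $s$ to $t$.

A set $C$ of nodes is *deficient* if one of the following holds:

- (i) $t\in C$, $s\notin C$ and $|\delta^-(C)|\le1$;
- (ii) $\delta^-(C)=\varnothing\ne\delta^+(C)$, and either $s\notin C$ or $t\in C$.

**Proposition 7.** *If $B_1(N)$ holds and $N$ has no deficient set, then $B_2(N)$ and $B_3(N)$ hold.*

*Proof.* If $N$ has no $st$-path, the nodes unreachable from $s$ form a set of type (i). If $e$ is a bridge, so do the nodes unreachable from $s$ in $N-e$. Hence $B_2$ holds. Together with $B_1$, this makes the underlying undirected graph connected.

Suppose that $B_3$ fails. If some node is unreachable from $s$, let $C$ be the set of all such nodes. Otherwise some node cannot reach $t$; let $C$ be the set of nodes that can. In both cases $C$ is a nonempty proper subset that no edge enters. By connectivity some edge leaves it, so it is of type (ii). ∎

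### 4.2 The Conditions Imply Vulnerability

**Theorem 8.** *A thin net satisfying $B_1$, $B_2$ and $B_3$ is vulnerable.*

*Proof.* Suppose that such a net $N$ is not vulnerable. By $B_2$ and Theorem 2, $H=\mathrm{Irr}(N)$ is series-parallel.

The net $H$ is not a single edge, since that edge would be a bridge. Nor is it a series composition. Otherwise the junction would lie on every $st$-path, and by thinness its only incoming or only outgoing edge would be a bridge. Thus $H=H_1\parallel H_2$. Let $I_i$ be the set of internal nodes of $H_i$. Each node of $I_i$ lies on an $st$-path of $H_i$.

Call a nontrivial walk an *ear* if its ends are in $H$, while its edges and its intermediate nodes are not. We claim that both ends of an ear lie in the same set $I_i$.

Let an ear run from $p$ to $q$. Thinness gives $p\ne t$ and $q\ne s$. If the claim fails, then $p\neq q$, and we have $p=s$, or $q=t$, or $p\in I_i$ and $q\in I_{3-i}$ for some $i$. In each case $H$ contains node-disjoint, possibly trivial, paths from $s$ to $p$ and from $q$ to $t$. Shorten the ear to a path from $p$ to $q$ and join the three paths. The result is an $st$-path with an edge outside $H$, which is impossible. This proves the claim.

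By $B_3$, every edge outside $H$ lies on an ear: take a walk from $s$ to $t$ through the edge, and cut it at the nearest nodes of $H$ on either side. Fix one such ear for each of these edges, and give the edge color $i$ if the ends of the ear are in $I_i$. Give color $i$ also to the edges of $H_i$.

Consider two edges sharing an internal node $v$.

- If $v\in I_i$, each of them belongs to $H_i$ or has an ear with $v$ as an end. Both have color $i$.
- If $v\notin H$, both ears pass through $v$. Following the first up to $v$ and the second from $v$ gives another ear. By the claim, the two colors agree.

So every branch is monochromatic. Both colors occur, which contradicts $B_1$. ∎

## 5 Checking the Conditions Dynamically

The data structures of a piece must survive the following operation.

> **Restrict$(F,s',t')$** removes the edge set $F$ and makes $s'\ne t'$ the terminals. It is allowed only if $F$ contains edge-disjoint, possibly trivial, paths from $s$ to $s'$ and from $t'$ to $t$, and a node that stops being a terminal keeps no edges.

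Plain edge removal is the case $s'=s$, $t'=t$. Throughout this section the net is initially thin, and $M$ is the larger of $16$ and its initial number of edges.

### 5.1 Checking Condition $B_1$

**Proposition 9.** *The branches, with their edge lists and sizes, can be maintained under $q$ calls to Restrict in total time $O(M\log^2M+q)$.*

*Proof.* Form an undirected graph with one vertex for each edge of the net and one for each internal node. Join each edge to its internal ends. The branches correspond to the components that contain an edge of the net. Restrict only deletes from this graph.

The deterministic connectivity structure of Holm, de Lichtenberg and Thorup [12] supports updates and connectivity queries in amortized time $O(\log^2M)$. It tells us whether a deletion splits a component. If so, we visit the two sides in alternation and relabel the side whose visit ends first. The cost is proportional to the size of the smaller side, and these costs sum to $O(M\log M)$. ∎

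### 5.2 Checking Conditions $B_2$ and $B_3$

We use the following result of van den Brand et al. [3, Definition 5.2 and Theorem 5.4], in the normalization of [13, Definition 7 and Theorem 8]. Write $\mathrm{cap}(X)$ for the capacity of the cut defined by $X$, and $g(X)=\sum_{v\in X}g(v)$.

**Theorem 10** ([3]). *Consider a connected undirected graph with $O(M)$ nodes and edges and with capacities in $[1/U,U]$, where $U=M^{O(1)}$. Let $g$ be a vector on its nodes with entries in $[-U,U]$ and sum zero. Let $0<\varepsilon<1$ be a threshold.*

*For some $1\le\alpha=M^{o(1)}$ independent of $\varepsilon$, there is a deterministic data structure, initialized in time $M^{1+o(1)}$, that implicitly stores node potentials $y$, initially zero. It maintains numbers $\gamma\le0<u$ such that, for an implicit node set $C$,*
$$g(C)=\gamma,\qquad \mathrm{cap}(C)\le u,\qquad \frac{\gamma}{u}\le\frac1\alpha\min_{X:\ \mathrm{cap}(X)>0}\frac{g(X)}{\mathrm{cap}(X)}.$$

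*It supports the following in amortized time $M^{o(1)}$ per operation and per reported edge:*

- *inserting or deleting an edge;*
- *adding a number to one entry of $g$ and subtracting it from another;*
- *reading $y(v)$;*
- *Toggle$(\eta)$, for $0<\eta\le1/u$, which adds $\eta$ to $y$ on $C$ and reports a set of edges.*

*The reported set includes every edge whose capacity times potential difference has changed by at least $\varepsilon$ since the edge was inserted or last reported. In total, $\tau$ toggles report at most $M^{o(1)}\tau/\varepsilon$ edges.*

**The weights.** Define
$$w(x)=\frac1{1+|x|},\qquad \varphi(x)=\max(x,0)-\tfrac12\ln(1+|x|).$$
Then $\varphi'(x)=w(x)/2$ for $x\le0$ and $\varphi'(x)=1-w(x)/2$ for $x\ge0$. Hence $\varphi$ is twice continuously differentiable, and
$$\min(\varphi',1-\varphi')=w/2,\qquad \varphi''=w^2/2. \tag{1}$$

For an edge $e=(a,b)$, put $x_e=y(b)-y(a)$. One may think of $\varphi'(x_e)\in(0,1)$ as a tentative flow on $e$. The algorithm tries to turn these values into a unit flow from $s$ to $t$. A bridge must carry the whole unit, which pushes $x_e$ towards $+\infty$. An edge that can carry nothing is pushed towards $-\infty$.

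Let $V$ be the initial node set of the net, and put
$$K=M^2,\qquad \Lambda=M\lceil\log_2(2K)\rceil .$$
Since $M\ge16$, we have $\Lambda<K$. Let $\varepsilon$ be the largest power of two not exceeding $1/(32\alpha)$. Let $\omega$ be the largest power of two not exceeding $\varepsilon/(2K|V|)$.

To *refresh* an edge $e$ is to store three numbers:

- $\bar x_e$, the current value of $x_e$;
- $c_e$, the least power of two that is at least $w(\bar x_e)$;
- $f_e$, the value $\varphi'(\bar x_e)$ rounded towards $1/2$ to a multiple of $\omega$.

All edges are refreshed at the start. By (1),
$$\min(f_e,1-f_e)\ge c_e/4. \tag{2}$$

We apply Theorem 10 to the undirected version of the net, with capacities $c_e$. To keep this graph connected, we add a hub joined permanently to each node of $V$ by an edge of capacity $\omega$. The symbols $\delta^\pm$ and $\partial$ continue to refer only to edges of the net. The vector $g$ is zero at the hub, and on $V$ it is defined so that every set $X$ satisfies
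$$g(X)=f(\delta^-(X))-f(\delta^+(X))+[s\in X]-[t\in X]. \tag{3}$$

A refresh reinserts the edge with its new capacity and adjusts $g$. It takes $O(1)$ operations of Theorem 10. Restrict takes $O(|F|+1)$ operations and leaves $y$ unchanged. We keep a list of the present edges with $|\bar x_e|\ge K$, and a counter $\tau$ of all toggles since initialization.

**Algorithm 2: Test.** Repeat the following steps.

1. If $\tau>2\Lambda/\varepsilon^2$, return Dead.
2. If some edge has $\bar x_e\ge K$, return Bridge$(e)$.
3. If some edge has $\bar x_e\le-K$, return Redundant$(e)$.
4. Read $(\gamma,u)$. If $\gamma>-4\varepsilon u$, return Pass.
5. Call Toggle$(\eta)$, where $\eta$ is the largest power of two not exceeding $\varepsilon/u$. Increment $\tau$ and refresh the reported edges of the net.

In the analysis we regard a toggle as moving $y$ continuously.

**Proposition 11.** *The following hold for every edge $e$ of the net.*

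- *(a) At all times $1+|x_e|\le2K$ and $|V|\omega\le\varepsilon c_e$.*
- *(b) If $|\bar x_e|\ge K$, then $x_e=\bar x_e$.*
- *(c) Throughout a toggle, $|\varphi'(x_e)-f_e|\le3\varepsilon c_e$.*

*Proof.* Reported edges are refreshed, so $c_e|x_e-\bar x_e|\le\varepsilon$ before each toggle. The toggle changes $x_e$ only if $e\in\partial C$, and then $c_e\eta\le u\eta\le\varepsilon$. Throughout the toggle we therefore have
$$|x_e-\bar x_e|\le2\varepsilon/c_e\le2\varepsilon(1+|\bar x_e|). \tag{4}$$

A toggle occurs only when all present edges have $|\bar x_e|<K$. Hence $|x_e|\le K+(1+K)/16\le2K-1$. The same bound holds for $\bar x_e$, which is an earlier value of $x_e$. So $c_e\ge1/(2K)$, and (a) follows from the choice of $\omega$.

Once a refresh gives $|\bar x_e|\ge K$, no toggle occurs while $e$ is present. This proves (b).

For $\xi$ between $\bar x_e$ and $x_e$, inequality (4) gives $1+|\xi|\ge\frac{15}{16}(1+|\bar x_e|)$. By (1), $\varphi''(\xi)\le w(\bar x_e)^2$. Using (4) again,
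$$|\varphi'(x_e)-\varphi'(\bar x_e)|\le2\varepsilon\, w(\bar x_e)\le2\varepsilon c_e.$$
Rounding adds at most $\omega\le\varepsilon c_e$, which proves (c). ∎

The central quantity is
$$\Gamma=\sum_{e\text{ present}}\max(x_e,0)-\bigl(y(t)-y(s)\bigr),$$
where $s$ and $t$ are the current terminals. Along any $st$-path $P$, the values $x_e$ sum to $y(t)-y(s)$. Thus
$$\Gamma=\sum_{e\notin P}\max(x_e,0)+\sum_{e\in P}\max(-x_e,0), \tag{5}$$
where the sums range over present edges.

**Proposition 12.** *After any sequence of calls to Restrict and Test, $\Gamma\le\Lambda-\tau\varepsilon^2/2$.*

*Proof.* Freeze the value $x_e$ when $e$ is removed, and put
$$\Psi=\Gamma-\tfrac12\sum_{e}\ln(1+|x_e|),$$
with the sum over all initial edges. Initially $\Psi=0$, and Proposition 11(a) gives $\Gamma\le\Psi+\Lambda$. It suffices to show that Restrict never increases $\Psi$, and that each toggle decreases it by at least $\varepsilon^2/2$.

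A call Restrict$(F,s',t')$ leaves the logarithmic terms unchanged. It changes $\Gamma$ by
$$\bigl(y(s')-y(s)\bigr)+\bigl(y(t)-y(t')\bigr)-\sum_{e\in F}\max(x_e,0).$$
The first two terms are sums of $x_e$ along edge-disjoint paths contained in $F$. So the change is at most zero.

During a toggle, $\Psi$ equals $\sum_{e\text{ present}}\varphi(x_e)-y(t)+y(s)$ plus a constant. Its derivative as $y$ rises on $C$ is
$$\sum_{e\in\delta^-(C)}\varphi'(x_e)-\sum_{e\in\delta^+(C)}\varphi'(x_e)+[s\in C]-[t\in C].$$
By (3) and Proposition 11(c), this is at most
$$\gamma+3\varepsilon\, c(\partial C)\le-4\varepsilon u+3\varepsilon u=-\varepsilon u.$$
Since $\eta\ge\varepsilon/(2u)$, the toggle decreases $\Psi$ by at least $\varepsilon^2/2$. ∎

**Proposition 13.** *On a thin net with exactly one branch, Algorithm 2 meets the guarantees required of Test. Initialization and any $q$ calls to Restrict and Test take total time $(M+q)M^{o(1)}$.*

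*Proof.* We check the four answers.

*Dead.* Proposition 12 gives $\Gamma<0$. By (5), there is no $st$-path.

*Bridge$(e)$.* Propositions 11(b) and 12 give $x_e\ge K>\Lambda\ge\Gamma$. By (5), no $st$-path avoids $e$.

*Redundant$(e)$.* In the same way $-x_e>\Gamma$. By (5), no $st$-path contains $e$.

*Pass.* By Proposition 7 and Theorem 8, it is enough to exclude deficient sets. Suppose that $X$ is deficient. The hub edges contribute at most $|V|\omega$ to $\mathrm{cap}(X)$. This is at most $1$, and by Proposition 11(a) it is at most every $c_e$. Using (2) and (3), there are three cases.

- If $X$ is of type (i) and an edge $e$ enters it, then $g(X)=-(1-f_e)-f(\delta^+(X))\le-c(\partial X)/4$. Also $\mathrm{cap}(X)\le2c(\partial X)$.
- If $X$ is of type (i) and no edge enters it, then $g(X)\le-1-c(\partial X)/4$. Also $\mathrm{cap}(X)\le1+c(\partial X)$.
- If $X$ is of type (ii), then $g(X)\le-f(\delta^+(X))\le-c(\partial X)/4$. Also $\mathrm{cap}(X)\le2c(\partial X)$.

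In every case $g(X)/\mathrm{cap}(X)\le-1/8$. Theorem 10 then gives $\gamma/u\le-1/(8\alpha)\le-4\varepsilon$, so step 4 does not return Pass.

For the time bound, step 1 allows at most $2\Lambda/\varepsilon^2+1=O(\alpha^2M\log M)$ toggles over all calls. They report $M^{1+o(1)}$ edges in total. Each iteration of Test either toggles or returns, and each edge is removed only once. So we perform $M^{1+o(1)}+O(q)$ operations of Theorem 10.

Finally, the numbers stay in the required range. Capacities lie in $[\omega,1]$, and the entries of $g$ are $O(M)$. At a toggle we have $\omega\le u\le|\gamma|/(4\varepsilon)\le(M+1)/(4\varepsilon)$. All capacities, entries of $g$, step sizes and potentials are therefore dyadic rationals of $O(\log M)$ bits. ∎

## 6 An Almost-Linear Decremental Algorithm

Each piece has its own adjacency lists and the structures of Propositions 9 and 13. Each edge points to its piece. We keep a list of the open pieces and a count of the pieces closed by Pass. It remains to say what happens to the structures at a split.

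In SplitParallel, the branch $B$ has at most half of the edges of $N$ and receives new structures. The piece $N-B$ inherits the old ones through Restrict$(B,s,t)$.

In SplitSeries with $e=(a,b)$, we run two visits of $N-e$, one forwards from $s$ and one backwards from $t$. They alternate one edge at a time until one is complete. Since $N-e$ has no $st$-path, they reach disjoint sets of nodes and scan disjoint sets of edges.

Suppose that the forward visit ends first, and let $S$ be the set it reached. Then $\delta^+(S)\subseteq\{e\}$. If $e$ does not leave $S$, the piece is killed.

Otherwise, let $k$ be the number of edges scanned forwards. These include all edges of $N_1$. The backward visit has scanned at least $k-1$ other edges, and $e$ is one more. So $N_1$ has at most half of the edges of $N$. The piece $e$, and $N_1$ if it is not omitted, receive new structures.

If $b=t$, the old structures are abandoned. If $b\ne t$, let $F$ be the set of edges with an end in $S$. It contains a path from $s$ to $a$ followed by $e$, so Restrict$(F,b,t)$ is allowed. We make this call and then remove the edges entering $b$. The old structures now represent $N_2$.

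If the backward visit ends first, we take for $S$ the complement of the set it reached and proceed symmetrically. Then $N_2$ has at most half of the edges and receives new structures, unless it is omitted. If $a\neq s$, the piece $N_1$ inherits the old structures through Restrict$(F,s,a)$, where $F$ consists of the edges with an end outside $S$, followed by removal of the edges leaving $a$.

**Proof of Theorem 1.** Correctness follows from Propositions 4, 5 and 13. An edge of the original net is marked when it is dropped in preprocessing or one of its halves is discarded. We now bound the time.

*Number of iterations.* A series split that does not kill its piece turns $e$ into a single-edge piece, which is never split again. So there are $O(m)$ such splits.

For parallel splits, partition the initial edges by piece, with removed and discarded edges as singletons. This partition is only ever refined, and each parallel split refines it strictly. So there are $O(m)$ parallel splits.

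It follows that $O(m)$ pieces and tree nodes are ever created. Every other iteration of Settle kills a piece, discards an edge or closes a piece. A closed piece is reopened only by a removal. Hence there are $O(m)$ iterations over the whole execution, and $O(m)$ calls to Test and Restrict.

*Cost of the structures.* The piece containing a given edge never grows. Apart from initialization and the moment when the edge becomes the middle piece of a series split, the edge enters new structures only when the size of its piece at least halves. This happens $O(\log m)$ times.

The size parameters $M_i$ of all structures ever built therefore sum to $O(m\log m)$. The numbers $q_i$ of calls they receive sum to $O(m)$. By Propositions 9 and 13, their total cost is at most
$$\sum_i(M_i+q_i)\,m^{o(1)}=m^{1+o(1)}.$$

*Other work.* The visits and list updates of a split take time proportional to the number of edges that it discards or places in new structures. Kill takes time proportional to the number of edges and tree nodes that it destroys. These costs sum to $O(m\log m)$. ∎

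Removing an internal node amounts to removing its edges, so the same bound covers node removals. The next observation shows that any further speed-up would carry over to reachability.

**Proposition 14.** *A dynamic algorithm for vulnerability on nets with $m+5$ edges yields one for $st$-reachability on digraphs with $m$ edges, with the same kind of updates and the same time bounds.*

*Proof.* If $G$ has an $st$-path, then $G\cdot\mathcal W$ is vulnerable by Proposition 3. Otherwise $G\cdot\mathcal W$ has no source-to-target path and is not vulnerable. ∎

## 7 Conclusions

Vulnerability of a directed net with one source and one target can be maintained under edge removals in deterministic total time $m^{1+o(1)}$, in place of the $O(m^2)$ of [9]. The bound concerns total time, and a single removal may still be expensive. All overhead beyond polylogarithmic factors comes from Theorem 10, so an improvement of that structure would transfer directly.

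We leave open whether randomization gives total time $m\log^{O(1)}m$, and whether a similar bound holds under insertions. Our analysis does not cover insertions, since a new edge can raise the potential and can make discarded edges useful again. By Proposition 14, the fully dynamic problem proposed in [9] is at least as hard as fully dynamic $st$-reachability.

## A The Traffic Model

A flow of value $r$ assigns nonnegative amounts, summing to $r$, to the $st$-paths of a net. Each edge $e$ has a continuous, nondecreasing, nonnegative latency function $l_e$ of the total amount crossing it. The latency of a path is the sum of the latencies of its edges.

A flow is a Wardrop equilibrium if every path that it uses has minimum latency. If the net has an $st$-path, equilibria exist and they all have the same latency $L(G,r,l)$; see [17].

The net $G$ is *vulnerable* if $L(H,r,l)<L(G,r,l)$ for some $r$, some $l$ and some subnet $H$ that has an $st$-path. In particular, a net without $st$-paths is not vulnerable. Flows use only $st$-paths, so vulnerability depends only on $\mathrm{Irr}(G)$. This is why the characterization in [6], formulated for nets without redundant edges, takes the form of Theorem 2(b).

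## B Omitted Proof from Section 2

**Proof of Proposition 4.** Each $v^-$ has one outgoing edge, and each $v^+$ and each subdividing node has one incoming edge. Subdivision makes the underlying undirected graph simple. So $G'$ is thin. It has at most $2m$ half-edges and at most $2m$ edges $(v^-,v^+)$.

The $st$-paths of $G$ and $G'$ correspond bijectively. This proves the claim on redundant edges. It also shows that $H'=\mathrm{Irr}(G')$ arises from $H=\mathrm{Irr}(G)$ by splitting nodes and subdividing edges. By Theorem 2, it remains to prove that a nonempty $H$ is series-parallel if and only if $H'$ is.

Let $H$ be series-parallel. Each internal node $v$ is the junction of one series composition $K_1\cdot K_2$ in its construction. All edges entering $v$ are in $K_1$, and all edges leaving it are in $K_2$. Splitting $v$ replaces this composition by $K_1\cdot(v^-,v^+)\cdot K_2$. Subdividing an edge replaces it by two edges in series. So $H'$ is series-parallel.

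Conversely, let $H'$ be series-parallel. We recover $H$ by contracting the second half of each subdivided edge, and then each edge $(v^-,v^+)$. At the time of its contraction, each of these is the only edge leaving an internal node. In a construction tree, such an edge is the child of a series node, because a parallel sibling would supply a second edge with the same tail. Contracting it amounts to replacing that series node by its other child. So every contraction leaves the net series-parallel. ∎
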